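# A DIMENSION BARRIER FOR THE ISOTONIC SMOOTHING SPLINE ON A GRID

Claude

*Autonomous unpublished manuscript*

**Running headline:** Monotone smoothing splines in several variables.

*Abstract:* Pal and Woodroofe showed that univariate isotonic regression with a first-derivative penalty behaves like a kernel estimator. We ask how far this extends to $d$ covariates, where the same criterion is ill posed without the shape restriction. The design is a regular grid, the errors are i.i.d. with an exponential moment, and the regression function is $C^2$ with positive partial derivatives. Monotonicity makes the problem well posed in every dimension. A Green's function representation holds in the interior when the penalty tends to zero and exceeds $n^{-1/d}$ by a power of $\log n$. For $d=2,3$ it gives normal limits at the optimal rate $n^{-2/(d+4)}$. For $d\ge3$, on any interior cube where the regression function is not harmonic, no penalty gives an $L^1$ error of smaller order than $n^{-1/d}$. This bound is attained up to logarithms for $d\ge4$, and it excludes the optimal rate for $d\ge5$.

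*Key words and phrases:* Asymptotic normality, Green's function, lower bound, multiple isotonic regression, thin-plate spline.

## 1 Introduction

Tantiyaswasdikul and Woodroofe in [14] estimate a non-decreasing function by least squares with the penalty $\alpha\int f'^2$. Pal and Woodroofe in [8] approximate this estimator by a kernel estimator built from a Green's function, and obtain a normal limit at the rate $n^{-2/5}$. Shen and Wang in [10] treat monotone P-splines in a similar way. In these univariate results the estimator has the limit of its unconstrained counterpart.

With $d\ge2$ covariates there is no such counterpart. Narrow spikes interpolate the data while making $\int|\nabla f|^2$ arbitrarily small; see Green, Balakrishnan and Tibshirani in [3]. One remedy is to replace the integral by a graph Laplacian. Its risk is studied in [3] and by Sadhanala, Wang and Tibshirani in [9], and the bounds deteriorate in high dimensions. Sysoev and Burdakov in [13] combine a discrete penalty with order restrictions.

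For multiple isotonic regression without a penalty, Han, Wang, Chatterjee and Samworth in [4] give risk bounds. These include a lower bound $n^{-2/d}$ on the squared error at constant functions when $d\geq3$. Han and Zhang in [5] find non-standard limits for a block estimator. Westling, van der Laan and Carone in [15] isotonize an initial estimator whose limit is already known. We know of no limit theory for the criterion of [8] itself when $d\ge2$.

Here we develop that theory and find where it ends. We assume a grid design, errors with an exponential moment, and a $C^2$ regression function $\phi$ with positive partial derivatives. On an interior cube where $\Delta\phi\not\equiv0$, the conclusions are as follows.

| Dimension | Conclusion |
|---|---|
| $d=2,3$ | A suitable penalty gives a normal limit at the rate $n^{-2/(d+4)}$. |
| $d=4$ | The best $L^1$ error over all penalties is $n^{-1/4}$, up to logarithms. |
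| $d\ge5$ | The best $L^1$ error over all penalties is $n^{-1/d}$, up to logarithms. This is polynomially larger than $n^{-2/(d+4)}$. |

The argument of [8] rests on the greatest convex minorant and is not available. Nor can the constraint be shown to be inactive, since it is what stops the spikes. We instead enclose the estimator between solutions of a periodic problem, in which the constraint acts only in very small balls around the design points.

Section 2 defines the estimator. Section 3 gives the kernel representation and the normal limit. Section 4 proves the lower bound and does not depend on Section 3, except in its final corollary. Lemmas 1–3 are proved in the Appendix.

## 2 The Smoothing Spline

Let $d\ge2$, $Q=(0,1)^d$, $n=m^d$ and $\delta=1/m$. Divide $Q$ into cubes $I_1,\dots,I_n$ of side $\delta$, with centres $t_j$. We observe
$$Y_j=\phi(t_j)+\epsilon_j,\qquad j=1,\dots,n.\tag{1}$$
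The errors are i.i.d. from a fixed law with mean zero, variance $\sigma^2>0$, and $Ee^{c|\epsilon_1|}<\infty$ for some $c>0$. Throughout,
$$\phi\in C^2(\bar Q),\qquad \partial_k\phi\ge\kappa>0\quad(k=1,\dots,d).\tag{2}$$
Fix a closed cube $B\subset Q$. Constants $c,C>0$ depend only on $d,\phi,B$ and the error law, and $n$ is taken large. We write $L=\log n$ and $h=\sqrt\alpha$. The $L^2$ norm is $\|\cdot\|$, and $\langle y,z\rangle_n=n^{-1}\sum y_jz_j$, where a function stands for its vector of values at the $t_j$.

A function is *monotone* if it is non-decreasing in each coordinate. This is a local property, which we use when gluing functions together. Let $H^+$ be the set of monotone functions $f:Q\to\mathbb R$, defined at every point, that belong to the Sobolev space $H^1(Q)$. The criterion is
$$\psi(f)=\frac1n\sum_j\{Y_j-f(t_j)\}^2+\alpha\int_Q|\nabla f|^2,\qquad f\in H^+ .$$

### 2.1 Characterization of the estimator

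Let $Pf$ be the step function equal to $f(t_j)$ on $I_j$. Fix a smooth radial probability density $\rho$ supported in the unit ball. For a length $b$, let $f_b$ be the convolution of $f$ with $b^{-d}\rho(\cdot/b)$.

That a monotonicity condition lets the Dirichlet integral control point values is an idea going back to Lebesgue in [6]. We need it in the following form.

**Lemma 1.** *Let $f$ be monotone.*

*Property A: If $f\in H^+$, then $\|Pf-f\|\le C\delta\|\nabla f\|$.*

*Property B: If $|f(x)-\phi(x)|\ge b$, then $|f-\phi|\ge b/2$ on the part in $Q$ of a cube of side $cb$ with a vertex at $x$. Hence $L^2$ convergence of monotone functions to $\phi$ implies uniform convergence on compact subsets of $Q$.*

*Property C: With $\mathbf 1=(1,\dots,1)$, we have $f_b(x-b\mathbf 1)\le f(x)\le f_b(x+b\mathbf 1)$ wherever these are defined. Hence, if $f$ equals a continuous function a.e. on an open set, it does so everywhere on that set.*

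**Theorem 1.** *For every $\alpha>0$, $\psi$ has a minimizer in $H^+$. All minimizers have the same gradient and the same values at the design points. A function $\hat f\in H^+$ is a minimizer if and only if*
$$\Lambda(w):=\alpha\int\nabla\hat f\cdot\nabla w-\langle Y-\hat f,w\rangle_n\ge0\quad\text{whenever }\hat f+w\in H^+.\tag{3}$$
*In particular, $\Lambda\ge0$ on $H^+$ and $\Lambda(\hat f)=0$.*

*Proof:* By Property A, a minimizing sequence is bounded in $H^1$. It is also bounded at each $x\in Q$, because the value at $x$ lies between the averages over $\{x'\le x\}$ and $\{x'\ge x\}$. Take a subsequence that converges weakly in $H^1$, almost everywhere, and at the design points. Its pointwise upper limit belongs to $H^+$ and minimizes $\psi$. The other assertions hold because $H^+$ is a convex cone and $\psi$ is a strictly convex quadratic function of $(Pf,\nabla f)$. $\square$

All statements below hold for every minimizer $\hat f$. As in [8], let $\tau=\tau_\alpha$ minimize $\|\tau-\phi\|^2+\alpha\|\nabla\tau\|^2$ over $H^1(Q)$. Put $\gamma=\delta$ if $d\ge3$, and $\gamma=\delta L$ if $d=2$.

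**Lemma 2.** *The following hold.*

*Property D: For all $\alpha>0$, $\tau\in H^+$, $\|\nabla\tau\|\le C$, $\|\tau-\phi\|^2\le C\min(\alpha,1)$, and $\partial_k\tau\ge c/(1+\alpha)$ on $B$.*

*Property E: With probability tending to one, simultaneously for all $\alpha\ge\gamma$,*
$$\|\nabla\hat f\|\le C,\qquad\|\hat f-\tau\|^2+\Lambda(\tau)\le C\gamma .$$

## 3 Asymptotic properties of the estimator

In this section $\alpha=\alpha_n$ is deterministic, and
$$\alpha\to0,\qquad\alpha\ge n^{-1/d}L^{5d+4}.\tag{4}$$
Put
$$s_n=(n\alpha^{d/2})^{-1/2},\qquad\lambda=L^{-5},\qquad a=\delta/8,\qquad r=\lambda\delta .$$
By (4), $\delta=o(\alpha)$, $\delta/h\le\sqrt\delta$ and $s_n\le\delta^{d/4}$.

### 3.1 Green's Function

The Green's function of $1-\alpha\Delta$ on $\mathbb R^d$ is
$$K(x)=h^{-d}J(x/h),\qquad J(x)=\int_0^\infty e^{-s}(4\pi s)^{-d/2}e^{-|x|^2/4s}\,ds .$$
It is a radial probability density with covariance $2\alpha I$. It is infinite at the origin, so we use the mollified kernels $K_a$ and $K_r$.

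Until the statement of Theorem 2 we work on the torus $\mathbb R^d/\mathbb Z^d$. Kernels are periodized and $|x|$ is the torus distance to $0$. For $y\in\mathbb R^n$ and $k=0,1,2$, define
$$S_by(x)=\frac1n\sum_jK_b(x-t_j)y_j,\qquad W_k(x)=\frac{(\delta+|x|)^{2-d-k}}{\alpha(1+|x|/h)^{5}},$$
and write $(W\star y)_i=n^{-1}\sum_jW(t_i-t_j)y_j$. A shift of order $\delta$ changes $W_k$ by a bounded factor. Grid averages of these weights are therefore comparable with their integrals.

**Lemma 3.** *The kernels and weights satisfy the following.*

*Property F: $K_a\le CLW_0$ and, for $k=1,2$,*
$$h^{-1}|\nabla^{k-1}K_a|+|\nabla^kK_a|+\delta|\nabla^{k+1}K_a|\le CW_k,\qquad|\nabla^kK_r|\le C\lambda^{-d}W_k .$$

*Property G: $\int(\delta+|x|)^iW_k\le Ch^{i-k}$ for $k=0,1$ and $i=0,1,2$. Also*
$$\int W_2\le\frac{CL}\alpha,\qquad\frac1n\int W_1^2\le\frac{CL\delta^2}{\alpha^2},\qquad\frac1n\int W_0^2\le C\Big(s_n^2+\frac{L\delta^4}{\alpha^2}\Big).$$

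*Property H: $\alpha W_1\star(W_k\star y)\le CL\,W_{k-1}\star y$ for $y\ge0$ and $k=1,2$.*

### 3.2 A periodic problem

Let $p$ be the gradient of $\phi$ at some point of $Q$. All bounds will be uniform in $p$. A periodic, locally $H^1$ function $u$ is *admissible* if $p\cdot x+u(x)$ is monotone on $\mathbb R^d$. An admissible $u$ *balances* $q\in\mathbb R^n$ if
$$\alpha\int\nabla u\cdot\nabla w\ge\langle q,w\rangle_n\quad\text{whenever }u+w\text{ is admissible}.\tag{5}$$
This forces $\sum q_j=0$, and it is unaffected by adding a constant to $u$. We call an admissible $u$ *regular* if $\|\nabla u_r\|_\infty\le\kappa/2$.

The next lemma confines the effect of the constraint. Testing a variational inequality with an order-preserving contraction is in the spirit of Brezis and Stampacchia in [1].

**Lemma 4.** *Let $u$ be regular and balance $q$. Then $|u(x)-u(x')|\le C(r+|x-x'|)$. There is a constant $C_1$ such that, with $R=C_1r$, every smooth periodic $v$ satisfies*
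$$\Big|\alpha\int\nabla u\cdot\nabla v-\langle q,v\rangle_n\Big|\le\frac Rn\sum_j|q_j|\sup_{|x-t_j|\le R}|\nabla v(x)|.\tag{6}$$
*In particular, $u$ is harmonic outside the balls $|x-t_j|\le R$.*

*Proof:* Let $f=p\cdot x+u$. Property C and regularity give $|f-f_r|\le Cr$, which proves the first assertion. For $x\le x'$ they also give $f(x')-f(x)\ge\frac\kappa2|x'-x|-Cr$. Choose $C_1$ so that this is at least $r$ when $|x'-x|\ge R$.

For $s>0$ with $2s\|v\|_\infty<r$, define the monotone functions
$$g^-(x)=\inf_{x'\ge x}(f+sv)(x'),\qquad g^+(x)=\sup_{x'\le x}(f+sv)(x').$$
Points with $|x'-x|\ge R$ do not affect these extrema. Hence
$$f(x)+s\min_{|x'-x|\le R}v(x')\le g^-(x)\le(f+sv)(x)\le g^+(x)\le f(x)+s\max_{|x'-x|\le R}v(x').$$

Let $\Pi$ be the $L^2$ projection onto the closed convex set of periodic $z$ for which $p\cdot x+z$ has a monotone version. Put $\tilde u=\Pi(u+sv)$. The map $\Pi$ is a contraction and commutes with translations, so it does not increase the norms of difference quotients. Thus $\|\nabla\tilde u\|\le\|\nabla(u+sv)\|$.

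Truncating $p\cdot x+\tilde u$ to $[g^-,g^+]$ preserves monotonicity and does not increase its distance from $f+sv$. Since the projection is unique, $\tilde u$ has an admissible version with $g^-\le p\cdot x+\tilde u\le g^+$ everywhere. For this version,
$$|(\tilde u-u-sv)(t_j)|\le sR\sup_{|x-t_j|\le R}|\nabla v|.$$
By (5),
$$2\langle q,\tilde u-u\rangle_n\le\alpha\|\nabla\tilde u\|^2-\alpha\|\nabla u\|^2\le2s\alpha\int\nabla u\cdot\nabla v+s^2\alpha\|\nabla v\|^2 .$$
Divide by $s$, let $s\to0$, and repeat with $-v$. This gives (6). Harmonicity follows from Weyl's lemma and Property C. $\square$

Let $\bar u_j$ be the average of $u$ on $I_j$. A *periodic fit* to $y$ is a regular $u$ that balances $(y_j-\bar u_j)_j$. Using cell averages here avoids having to follow the heights of the spikes. Let
$$\mathcal Y=\{y:\ \max|y_j|\le2L^2,\ \|\nabla S_ry\|_\infty\le\kappa/4\}.$$

**Proposition 1.** *For large $n$, every $y\in\mathcal Y$ has a periodic fit.*

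*Proof:* Let $u[y]$ minimize $\langle y-u,y-u\rangle_n+\alpha\|\nabla u\|^2$ over admissible $u$. It exists by the argument of Theorem 1, and it balances $q_j=y_j-u(t_j)$. Adding the inequalities (5) for two data vectors shows that $\nabla u[y]\in L^2$ and the values $u[y](t_j)$ are Lipschitz functions of $y$. So $N(y)=\|\nabla u[y]_r\|_\infty$ is continuous.

Suppose that
$$\max|y_j|\le3L^2,\qquad\|\nabla S_ry\|_\infty\le\kappa/3.\tag{7}$$
An admissible function has oscillation at most $\sum p_k$, and $\sum q_j=0$. Hence $|u|$ and $|q_j|$ are at most $CL^2$ for $u=u[y]$. With $v=(\partial_kK_r)(x-\cdot)$,
$$\partial_ku_r(x)-\partial_kS_ry(x)=\Big\{\int uv-\langle u,v\rangle_n\Big\}+\Big\{\alpha\int\nabla u\cdot\nabla v-\langle q,v\rangle_n\Big\}.$$
If $u$ is regular, Lemmas 3 and 4 bound each bracket by $C\delta L^2\lambda^{-d}\int W_2\le C/L$. Thus $N(y)\le\kappa/2$ implies $N(y)\le\kappa/3+C/L$. Now $N(0)=0$, and (7) holds along the segment from $0$ to $y$. By continuity, $u[y]$ is regular whenever (7) holds.

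Let $y\in\mathcal Y$ and $\max|z_j|\le C_0\delta$. Since $\|\nabla S_rz\|_\infty\le CC_0\lambda^{-d}\delta/h\to0$, the vector $y+z$ satisfies (7). For $u=u[y+z]$ put
$$\Phi(z)_j=u(t_j)-\bar u_j-\mu,$$
where $\mu$ makes these numbers sum to zero. The map $\Phi$ is continuous, as it depends only on $\nabla u$ and the values $u(t_j)$. By Lemma 4 it maps the cube $\max|z_j|\le C_0\delta$ into itself, if the constant $C_0$ is large enough. At a Brouwer fixed point, $y_j+z_j-u(t_j)=y_j-\bar u_j-\mu$. So $u+\mu$ is a periodic fit to $y$. $\square$

The fit depends almost linearly on the data.

**Proposition 2.** *Let $u,u'$ be periodic fits to $y,y'$, and let $z=y-y'$. For large $n$ and all $i$,*
$$|(u_a-u'_a-S_az)(t_i)|\le C\big((\lambda LW_0+\delta W_1)\star|z|\big)_i.\tag{8}$$

*Proof:* Put
$$D=u-u',\qquad\nu_j=z_j-\bar D_j,\qquad G_j=\sup_{I_j}\big(|D_a|/h+|\nabla D_a|\big).$$
By Lemma 4 and the mean value property, $D=D_a$ at distance at least $\delta/4$ from the design points.

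*Step 1: the size of $D$ near $t_j$.* We use the truncation method of Stampacchia in [11]. Let $[\mu_j,\mu'_j]$ be the range of $D_a$ on $\bar I_j$, and let $E$ be the distance from $D$ to this interval. For $s>0$ put
$$\beta(x)=\min\{(x-\mu_j')_+,s\}-\min\{(\mu_j-x)_+,s\},\qquad w=\beta(D)1_{I_j}.$$
Then $w$ vanishes near $\partial I_j$. Both $x-\beta(x-x')$ and $x'+\beta(x-x')$ are non-decreasing in $(x,x')$, so $u-w$ and $u'+w$ are admissible. The two inequalities (5) give
$$\alpha\|\nabla w\|^2=\alpha\int\nabla D\cdot\nabla w\le s|\nu_j|/n .$$
The Sobolev inequality $\|w\|_{2d/(d-1)}^2\le C\delta\|\nabla w\|^2$ then yields
$$|\{x\in I_j:E>s\}|^{(d-1)/d}\le\frac{C\delta|\nu_j|}{n\alpha s}.$$
Integrating over $s$, we get for measurable $A\subset I_j$
$$\int_AE\le\frac{C\delta|A|^{1/d}|\nu_j|}{n\alpha}.\tag{9}$$
With $A=I_j$ this gives $n\int_{I_j}|D|\le hG_j+C\delta^2|\nu_j|/\alpha$. Since $|\nu_j|\le|z_j|+n\int_{I_j}|D|$ and $\delta^2/\alpha\to0$,
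$$|\nu_j|+n\int_{I_j}|D|\le C(|z_j|+hG_j).\tag{10}$$

*Step 2: an approximate equation.* For smooth periodic $v$, let
$$\Gamma(v)=\alpha\int\nabla D\cdot\nabla v-\langle\nu,v\rangle_n,\qquad[v]_j=\sup_{I_j}\big(|\nabla v|+\delta|\nabla^2v|\big).$$
Let $\chi_j$ be a standard cutoff, equal to one for $|x-t_j|\le R$ and supported in $A_j=\{|x-t_j|\le2R\}$. Put $v_j=\chi_j\{v-v(t_j)\}$, so that $|\Delta v_j|\le C[v]_j/R$.

The function $v-\sum v_j$ is constant on each ball $|x-t_j|\le R$. By (6), $\Gamma(v)=\sum\Gamma(v_j)$. By (9) and $\mu_j'-\mu_j\le C\delta G_j$,
$$|\Gamma(v_j)|=\alpha\Big|\int_{A_j}(D-\mu_j)\Delta v_j\Big|\le C\Big(\alpha R^{d-1}\delta G_j+\frac{\delta|\nu_j|}n\Big)[v]_j .$$
Moreover,
$$\int D(v-\alpha\Delta v)-\langle z,v\rangle_n=\Gamma(v)+\sum_j\int_{I_j}D\{v-v(t_j)\}.$$
Use (10), together with $(R/\delta)^{d-1}\le C\lambda$ and $\delta h\le\lambda\alpha$. We obtain
$$\Big|\int D(v-\alpha\Delta v)-\langle z,v\rangle_n\Big|\le\frac Cn\sum_jV_j[v]_j,\qquad V_j=\lambda\alpha G_j+\delta|z_j|.\tag{11}$$

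*Step 3: eliminating $G$.* Apply (11) to $v=K_a(x-\cdot)$ and to its derivatives in $x$. By Property F and $\delta W_2\le W_1$,
$$G\le CW_1\star|z|+CW_2\star V\le CW_1\star|z|+C\lambda\alpha W_2\star G .$$
Convolving with $\alpha W_1$ and using Property H gives
$$\alpha W_1\star G\le CLW_0\star|z|+C\lambda L\,\alpha W_1\star G .$$
As $\lambda L\to0$, the last term can be absorbed. Finally, (11) bounds the left side of (8) by $C(W_1\star V)_i$, and (8) follows. $\square$

### 3.3 The kernel representation

**Theorem 2.** *Let $d\ge2$, and assume (1), (2) and (4). With $K_a$ the kernel on $\mathbb R^d$,*
$$\sup_{x\in B}\Big|\hat f(x)-\phi(x)-\alpha\Delta\phi(x)-\frac1n\sum_jK_a(x-t_j)\epsilon_j\Big|=o_P(\alpha+s_n).\tag{12}$$

*Proof:* For $y\in\mathcal Y$ put $T_i(y)=(u_a-S_ay)(t_i)$, where $u$ is a periodic fit to $y$. By (8), this does not depend on the choice of $u$. By Lemma 4, $|u-u_a|\le C\delta$.

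*Step 1: pure noise.* The exponential moment gives
$$P\Big(\Big|\sum b_j\epsilon_j\Big|>L^2|b|\Big)\le Ce^{-cL^2}\qquad(b\in\mathbb R^n).$$
By Lemma 3, the coefficient vectors of $\partial_kS_r\epsilon(x)$ and $\partial_kS_a\epsilon(x)$ have length at most $C\lambda^{-d}\sqrt L\,\delta/\alpha\le CL^{-7/2}$. That of $S_a\epsilon(x)$ has length at most $CL(s_n+\delta)$. The derivatives of these kernels are bounded by powers of $n$, so a union bound over a net of polynomial size applies. Outside an event of probability $Ce^{-cL^2}$,
$$\epsilon\in\tfrac12\mathcal Y,\qquad\|S_a\epsilon\|_\infty+\|\nabla S_a\epsilon\|_\infty\le 1/L,\qquad|\bar\epsilon|\le h,\tag{13}$$
where $\bar\epsilon$ is the mean of the errors.

Write the right side of (8) as $\sum_jc_{ij}|z_j|$. Property G gives $(\sum_jc_{ij}^2)^{1/2}\le CL^{-4}(s_n+\delta)$. Consider the usual Lipschitz extension
$$\tilde T_i(y)=\inf_{y'\in\frac12\mathcal Y}\Big\{T_i(y')+\sum_jc_{ij}\min(|y_j-y'_j|,2L^2)\Big\}.$$
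It agrees with $T_i$ on $\frac12\mathcal Y$, and changing $y_j$ alters it by at most $2L^2c_{ij}$. The inequality of McDiarmid in [7] states that a function of independent variables with bounded differences $b_j$ deviates from its mean by more than $s$ with probability at most $2\exp(-2s^2/\sum b_j^2)$. Hence, outside an event of probability $Ce^{-cL^2}$,
$$\max_i|\tilde T_i(\epsilon)-E\tilde T_i(\epsilon)|\le(s_n+\delta)/L .$$

The construction is invariant under grid translations, so the mean does not depend on $i$. To identify it, work on (13) and let $u$ be a periodic fit to $\epsilon$. Since $\sum(\epsilon_j-\bar u_j)=0$, the average of the $u_a(t_i)$ is $\bar\epsilon+O(\delta)$. The average of the $S_a\epsilon(t_i)$ is $\bar\epsilon\{1+O(\delta/h)\}$. So the average of the $T_i(\epsilon)$ is $O(\delta)$, and consequently
$$\max_i|T_i(\epsilon)|\le C(s_n/L+\delta).\tag{14}$$
With probability tending to one, (14) holds for all the $n$ slopes $p=\nabla\phi(t_j)$ at once.

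*Step 2: a barrier.* We use periodic fits as perturbed test functions, as Evans does in [2] for homogenization. Let $t$ be a design point in a fixed compact neighbourhood of $B$ in $Q$. Take $p=\nabla\phi(t)$ and $\ell(x)=\phi(t)+p\cdot(x-t)$. For a small fixed $b$, put
$$\zeta=\chi\,(\phi-\ell)+b^2\chi'.$$
Here $\chi,\chi'$ are smooth cutoffs with values in $[0,1]$, supported in $|x-t|<3b$, with gradients at most $C/b$. We require $\chi=1$ on $O=\{|x-t|<2b\}$, $\chi'=0$ for $|x-t|\le b$, and $\chi'=1$ on the shell $3b/2\le|x-t|\le2b$. Then $|\zeta(x)|\le C|x-t|^2$ and $|\nabla\zeta|\le Cb$. Choose $b$ so that $Cb\le\kappa/10$ and the supports stay in a fixed compact subset of $Q$. Extend $\zeta$ periodically.

Comparing sums with integrals by Lemma 3 gives
$$\nabla S_r\zeta=K_r*\nabla\zeta+O(\lambda^{-d}L\delta/\alpha),\qquad S_a\zeta=\zeta+o(1),$$
$$S_a\zeta(t)=K_a*\zeta(t)+O(L\delta h)=\alpha\Delta\phi(t)+o(\alpha).$$
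The last equality is Taylor's formula: on $\mathbb R^d$, $K_a$ is symmetric, has covariance $\{2\alpha+O(\delta^2)\}I$, and has exponential tails at scale $h$.

In particular $y=\epsilon+\zeta\in\mathcal Y$ on (13). Let $u$ be a periodic fit to $y$. By (8) and Property G, $|T_i(y)-T_i(\epsilon)|$ is at most $C(\lambda L+\delta/h)=o(1)$ for every $i$. When $t_i=t$, it is at most $C(\lambda L\alpha+\delta h)=o(\alpha)$. With (13) and (14), we conclude that, uniformly in $t$,
$$\|u-\zeta\|_\infty=o(1),\qquad u(t)=\alpha\Delta\phi(t)+S_a\epsilon(t)+o(\alpha+s_n).\tag{15}$$

*Step 3: comparison.* Put $g=\ell+u+C_2\delta$, with $C_2$ a constant such that $|u(t_j)-\bar u_j|\le C_2\delta$. On $O$ we have $\zeta\ge\phi-\ell$, and therefore
$$y_j-\bar u_j\ge Y_j-g(t_j)\qquad(t_j\in O).$$
On the shell, $g\ge\phi+b^2-o(1)$. By Properties B, D and E, $\hat f\to\phi$ uniformly on compact sets, in probability. So, with probability tending to one, $g>\hat f$ on the shell for every $t$.

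Let $w=(\hat f-g)_+1_O$. Then $\hat f-w\in H^+$, and $u+w$ is admissible when $w$ is extended periodically. By (3), (5) and $\int p\cdot\nabla w=0$,
$$\alpha\int\nabla\hat f\cdot\nabla w\le\langle Y-\hat f,w\rangle_n,\qquad\alpha\int\nabla g\cdot\nabla w\ge\langle Y-g,w\rangle_n .$$
Subtraction gives $\alpha\|\nabla w\|^2+\langle w,w\rangle_n\le0$. Thus $\hat f(t)\le g(t)$. The same argument with $-b^2\chi'$ and $-C_2\delta$ bounds $\hat f(t)$ from below. By (15), this proves the representation at the design points, with the periodized kernel.

Each $x\in B$ lies, in the coordinatewise order, between two design points at distance $O(\delta)$. Monotonicity, (13) and the uniform continuity of $\Delta\phi$ extend the representation to $x$. Finally, removing the periodization changes the kernel sum on $B$ by at most $Ch^{-d}e^{-c/h}\,n^{-1}\sum|\epsilon_j|=o_P(\alpha)$. $\square$

**Corollary 1.** *Let $d\in\{2,3\}$, and assume (1), (2) and (4). If $\alpha n^{2/(d+4)}\to A\in[0,\infty)$, then for each $x\in Q$,*
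$$\sqrt{n\alpha^{d/2}}\,\{\hat f(x)-\phi(x)\}\Rightarrow N\Big[A^{(d+4)/4}\Delta\phi(x),\ \frac{\sigma^2}{2^d\pi}\Big].$$

*Proof:* We have $\alpha/s_n\to A^{(d+4)/4}$. Let $J_n(z)=h^dK_a(x-t_j)$ when $x-hz\in I_j$, and $J_n(z)=0$ when $x-hz\notin Q$. The kernel sum in (12) has variance $\sigma^2s_n^2\int J_n^2$.

Since $\delta/h\to0$, $J_n\to J$ off the origin. By (17) in the Appendix, $J_n\le C|z|^{-(d-1)/2}e^{-|z|/4}$, which is square integrable. Therefore
$$\int J_n^2\to\int J^2=(2\pi)^{-d}\int(1+|\xi|^2)^{-2}d\xi=\frac1{2^d\pi}.$$
The same domination shows that the largest contribution of a single cell tends to zero. So Lindeberg's condition holds, and Theorem 2 completes the proof. $\square$

*Remark:* For $d=2$, the lower limit in (4) is sharp up to the logarithm. Suppose that $n\alpha\to\infty$ and $\alpha=O(n^{-1/2})$, so that $h=O(s_n)$. By the preceding argument, the increment of the kernel sum over a step $h$ in the first coordinate, divided by $s_n$, has a non-degenerate normal limit. If (12) held, $\hat f$ would decrease over that step with probability bounded away from zero.

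## 4 The lower bound

We now drop (4). The bound below holds for all penalties on a single event. It therefore covers any rule for choosing $\alpha$, even one that uses both the data and $\phi$.

**Theorem 3.** *Let $d\ge3$, assume (1) and (2), and suppose that $\Delta\phi\not\equiv0$ on $B$. There is $c>0$ such that, with probability tending to one,*
$$\int_B|\hat f-\phi|\ge c\max\{n^{-1/d},\min(\alpha,1)\}\qquad\text{for all }\alpha>0.$$

*Proof: Large penalties.* Fix a smooth $v$, supported in the interior of $B$, with $\int v\Delta\phi=1$. Work on the event of Property E, intersected with $\{|\langle\epsilon,v\rangle_n|\le\delta\}$. Its probability tends to one because $d\ge3$. Let $\alpha\ge\delta$.

By Property D, both functions $\tau\pm cv/(1+\alpha)$ belong to $H^+$. Since $\Lambda\ge0$ on $H^+$,
$$|\Lambda(v)|\le C(1+\alpha)\Lambda(\tau)\le C(1+\alpha)\delta .$$
On the other hand, integration by parts and Properties A, D and E give
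$$\Lambda(v)=\int(\hat f-\phi)(v-\alpha\Delta v)-\alpha+O(\delta).$$
It follows that
$$\int_B|\hat f-\phi|\ge\frac{c\alpha}{1+\alpha}-C\delta .$$
This proves the assertion for $\alpha\ge M\delta$, where $M$ is a large constant.

*Small penalties.* Let $\alpha\le M\delta$. Choose $c_0>0$ with $P(\epsilon_1\ge2c_0)>0$. With probability tending to one, at least $cn$ cells $I_j\subset B$ have $\epsilon_j\ge2c_0$. Take such a cell. Put $b=\eta\delta$, where $\eta$ is a small constant, and let $O$ be the ball $|x-t_j|<4b/\kappa$.

Suppose that $|\hat f-\phi|\le b$ on $O$. By (2), the function
$$g(x)=\phi(x)+2b-\kappa|x-t_j|$$
is monotone. The function $w=(g-\hat f)_+1_O$ vanishes for $|x-t_j|\ge3b/\kappa$, so $\hat f+w\in H^+$. Also $w(t_j)\ge b$ and $Y_j-\hat f(t_j)\ge c_0$. By (3),
$$\frac{c_0b}n\le\alpha\int_{\{w>0\}}\nabla\hat f\cdot(\nabla g-\nabla\hat f)\le\frac\alpha4\int_O|\nabla g|^2\le CM\delta b^d .$$
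This says that $c_0\le CM\eta^{d-1}$, which is false for small $\eta$.

Hence $|\hat f-\phi|>b$ somewhere in $O$. For small $\eta$ the cube in Property B lies in $I_j$, so $\int_{I_j}|\hat f-\phi|\ge c\delta^{d+1}$. Summing over the $cn$ cells gives $c\delta$. $\square$

### 4.1 Optimal choice of $\alpha$

**Corollary 2.** *Let $d\ge4$. Under the assumptions of Theorem 3, with probability tending to one,*
$$c\,n^{-1/d}\le\inf_{\alpha>0}\int_B|\hat f-\phi|\le\inf_{\alpha>0}\sup_B|\hat f-\phi|\le C\,n^{-1/d}(\log n)^{5d+4}.$$

*Proof:* The first inequality is Theorem 3. For the last, take $\alpha=\delta L^{5d+4}$ in Theorem 2. Here $s_n\le\delta$. By Step 1 of that proof, the kernel sum is $O_P(L^3\delta)=o_P(\alpha)$ uniformly on $B$. $\square$

*Remark:* The optimal rate for twice differentiable functions is $n^{-2/(d+4)}$, by Stone in [12], and ordinary kernel estimators attain it in the interior. Corollary 1 reaches it for $d=2,3$, as [8] does for $d=1$. For $d\ge5$, every penalty misses it by a factor of order at least $n^{(d-4)/\{d(d+4)\}}$. For $d=4$ the two exponents agree, and we do not decide whether a logarithmic loss is necessary. The power $5d+4$ has not been optimized.

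## 5 Appendix

### Proof of Lemma 1

*Property A:* Divide $I_j$ into $2^d$ equal cubes. The value $f(t_j)$ lies between the averages of $f$ on the lowest and the highest of them. By Poincaré's inequality, either average $\mu$ satisfies $\int_{I_j}(f-\mu)^2\le C\delta^2\int_{I_j}|\nabla f|^2$. By convexity, so does $f(t_j)$. Sum over $j$. $\square$

*Property B:* If $f(x)-\phi(x)\ge b$, then $f(x')-\phi(x')\ge b-C|x'-x|$ for $x'\ge x$. If $f(x)-\phi(x)\le-b$, use $x'\le x$ instead. $\square$

*Property C:* The two mollified values are averages of $f$ over points below $x$ and above $x$, respectively. Let $b\to0$ for the second assertion. $\square$

### Proof of Lemma 2

*Property D:* Comparing $\tau$ with the competitors $\phi$ and $0$ gives the norm bounds.

We have $\tau=\int_0^\infty e^{-s}U_{\alpha s}\phi\,ds$, where $U$ is the Neumann heat semigroup of $Q$. This semigroup is a product of positive one-dimensional semigroups. Each of them preserves monotonicity, because the derivative solves the heat equation with zero boundary values. So the map $\phi\mapsto\tau$ preserves monotonicity. Apply this to $\phi-\kappa\sum x_k$, and solve explicitly for the linear part. We get
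$$\partial_k\tau(x)\ge\kappa\Big\{1-\frac{\cosh((x_k-\frac12)/h)}{\cosh(1/(2h))}\Big\}.$$
The right side is non-negative on $Q$ and at least $c/(1+\alpha)$ on $B$. $\square$

*Property E:* Let $\xi$ be the step function equal to $\epsilon_j$ on $I_j$, and let $\xi_k$ be its coefficients in the cosine basis of $Q$. Its squared norm in the dual of $H^1$ is
$$\|\xi\|_{-1}^2=\sum_k\frac{\xi_k^2}{1+\pi^2|k|^2}.$$
The terms with $|k|>m$ contribute at most $\delta^2\|\xi\|^2$. The others form a non-negative quadratic form $\epsilon^\top A\epsilon$, whose matrix has operator norm at most $1/n$ and
$$\operatorname{tr}A\le\frac1n\sum_{|k|\le m}\frac1{1+|k|^2}.$$
This is at most $C\delta^2$ for $d\ge3$, and $C\delta^2L$ for $d=2$. The variance of the form is at most $C\operatorname{tr}A^2\le C\operatorname{tr}A/n=o(\gamma^4)$. So, with probability tending to one, $\|\xi\|\le C$ and $\|\xi\|_{-1}\le C\gamma$. This event does not involve $\alpha$.

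Put $e=\hat f-\tau$. From $\Lambda(\hat f)=0$ and $\alpha\int\nabla\tau\cdot\nabla e=\int(\phi-\tau)e$,
$$\begin{aligned}\Lambda(\tau)+\alpha\|\nabla e\|^2+\|Pe\|^2={}&\int\xi e+\int(\xi+\phi-\tau)(Pe-e)\\&+\int\{P(\phi-\tau)-(\phi-\tau)\}Pe .\end{aligned}\tag{16}$$
Apply Property A to $\hat f$, $\tau$ and $\phi$ separately. This gives $\|Pe-e\|\le C\delta(1+\|\nabla e\|)$, and it bounds the right side of (16) by $C\gamma(1+\|\nabla e\|+\|Pe\|)$.

The three terms on the left are non-negative. For $\alpha\ge\gamma$, Young's inequality shows that each is at most $C\gamma$. Then $\|\nabla e\|\le C$ and $\|e\|^2\le C\gamma$. $\square$

### Proof of Lemma 3

*Property F:* The derivatives of order $i\le3$ of the heat kernel are bounded by $Cs^{-(d+i)/2}e^{-|x|^2/8s}$. Also $s/2+|x|^2/(16s)\ge|x|/3$. Integration over $s$ gives $|\nabla^iJ(x)|\le C|x|^{2-d-i}e^{-|x|/3}$, with an extra factor $1+\log_+(1/|x|)$ if $d=2$ and $i=0$. For $b\le h$ it follows that, on $\mathbb R^d$,
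$$|\nabla^iK_b(x)|\le C\alpha^{-1}(b+|x|)^{2-d-i}e^{-|x|/3h},\tag{17}$$
with the extra factor $1+\log_+\{h/(b+|x|)\}$ in the exceptional case. Indeed, for $|x|\ge2b$ we put all derivatives on $K$. For $|x|<2b$ we put at most one on $K$ and the others on the mollifier.

Since $h\le1$, periodization preserves (17) with $3h$ replaced by $4h$. Property F follows on taking $b=a$ and $b=r$, and noting that $r+|x|\ge\lambda(\delta+|x|)$. $\square$

*Property G:* Integrate in polar coordinates. In the last bound, $\int W_0^2$ is at most $Ch^{-d}$ for $d\le3$, and at most $CL\alpha^{-2}\delta^{4-d}$ for $d\ge4$. $\square$

*Property H:* It suffices to show that $\alpha\int W_1(x-y)W_k(y)\,dy\le CLW_{k-1}(x)$. We use $\alpha\int_{|y|\le s}W_1\le Cs$ and $\alpha\int W_2\le CL$.

Let $k=2$. Where $|x-y|\ge|x|/2$, we have $W_1(x-y)\le CW_1(x)$, and the contribution is at most $CLW_1(x)$. Elsewhere $W_2(y)\le CW_2(x)$, and the contribution is at most $C|x|W_2(x)\le CW_1(x)$.

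Let $k=1$. Where $|y|\le2|x|$, one of the two factors is at most $CW_1(x)$, and the contribution is at most $C|x|W_1(x)\le CW_0(x)$. Elsewhere the integrand is at most
$$CW_1(y)^2=CW_0(y)W_2(y)\le CW_0(x)W_2(y),$$
and the contribution is at most $CLW_0(x)$. $\square$
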